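# A short convergence proof for two inertial projection and contraction methods for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jolaoso, Sunthrayuth, Cholamjiak and Cho proved a weak and a strong convergence theorem for two inertial self-adaptive projection and contraction methods. Their setting is a solvable variational inequality in a real Hilbert space. The mapping is Lipschitz continuous and pseudomonotone on the whole space, and the norm of its values is sequentially weakly lower semicontinuous on the feasible set. We give short, self-contained proofs of both theorems in this setting. A change of variables absorbs the inertial term, and weak convergence follows from the decrease of a sum of two squares. The upper bound on the inertial parameters is unchanged, and they no longer have to be nondecreasing. Strong convergence of the viscosity variant, under the original parameter conditions, follows from one recursive inequality.

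**Keywords:** Variational inequality problem; Pseudomonotone mapping; Projection and contraction method; Inertial method; Lyapunov function

**2020 Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For a mapping $A:H\to H$, the *variational inequality problem* (VIP) asks for a point $z\in C$ with

$$\langle Az,y-z\rangle\ge 0,\quad \forall y\in C. \tag{1.1}$$

We write $S=VI(C,A)$ for the set of its solutions.

The extragradient method of Korpelevich [10] solves monotone Lipschitz problems with two projections per iteration. The *projection and contraction method* of He [8] and Sun [15] needs only one. It has the form

$$\begin{cases} y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=x_n-\gamma\eta_n\big(x_n-y_n-\lambda_n(Ax_n-Ay_n)\big),\end{cases}$$

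with an explicit scalar $\eta_n$. Dong et al. [6] added inertia by taking this step from $u_n=x_n+\theta_n(x_n-x_{n-1})$.

Jolaoso et al. [9] combined an inertial step of this kind with an adaptive stepsize, as in Yang and Liu [19], and treated pseudomonotone mappings. Under Conditions 1–4 of Sect. 3 and suitable restrictions on the parameters, they proved weak convergence of their method [9, Theorem 3.8]. They also proved strong convergence of a variant [9, Theorem 3.9] that uses the viscosity term of Moudafi [12].

Their weak convergence proof follows the scheme of Alvarez and Attouch [1]. For $p\in S$, it uses a quantity of the form

$$\Gamma_n=\|x_n-p\|^2-\theta_n\|x_{n-1}-p\|^2+\xi_n\|x_n-x_{n-1}\|^2. \tag{1.2}$$

The negative term has three costs. The sequence $\{\theta_n\}$ is assumed nondecreasing so that $\Gamma_n$ decreases. A separate argument bounds $\Gamma_n$ from below. A lemma on second-order difference inequalities then recovers the convergence of $\|x_n-p\|$. The simplest version of this scheme that we know is that of Maulén, Fierro and Peypouquet [11, Lemma 2, Theorems 4 and 6] for quasi-nonexpansive operators; see also [4]. It still contains all three steps.

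In this paper we replace (1.2) by

$$E_n=\|w_n-p\|^2+s^2\|x_n-x_{n-1}\|^2, \tag{1.3}$$

where $s$ is a constant and $w_n$ is the point at which the iterates would come to rest if only the inertia acted from step $n$ on. All three steps disappear. We obtain [9, Theorem 3.8] with the same upper bound on $\theta_n$ and without monotonicity of $\{\theta_n\}$. For strong convergence, one recursion replaces the two parallel estimates of [9] and the subsequence lemma of Saejung and Yotkaew [14]. Both theorems need to know that weak cluster points solve the VIP. This fact is quoted in [9] from [16], and we prove it here.

Several of our tools come from earlier work. Points such as $w_n$ are familiar in convex minimization; see Ghadimi et al. [7] and Attouch and Cabot [2]. The series of products of the $\theta_n$ that defines $w_n$ is used in [2, 3] to handle general inertial parameters. Our argument for cluster points is a variant of that of Vuong [17], who perturbs a test point in the direction $Ay_n$. In the strong convergence proof we keep the squared residual, divided by the viscosity parameter, inside the error term. We recall this device from work on Halpern-type methods for split feasibility problems, although we cannot name its first use. Our contribution is the estimate (3.9) for the function (1.3), valid on the whole parameter range of [9], and the short complete proof built around it.

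Sect. 2 recalls the elementary facts that we use. Sect. 3 states the two algorithms and proves the two theorems. The algorithms are those of [9], where numerical experiments can be found.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. Expanding the square gives

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\quad\forall x,y\in H. \tag{2.1}$$

The projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\quad\forall x\in H,\ y\in C. \tag{2.2}$$

A mapping $A:H\to H$ is *pseudomonotone* if

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0,\quad\forall x,y\in H.$$

The next two lemmas are classical. We include their proofs for completeness.

**Lemma 2.1** (Minty's lemma; see [5]). *Let $A$ be continuous and pseudomonotone. A point $q\in C$ lies in $S$ if and only if $\langle Ax,x-q\rangle\ge0$ for all $x\in C$. In particular, $S$ is closed and convex.*

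*Proof.* Necessity is pseudomonotonicity. For sufficiency, take $x=q+t(y-q)$ with $y\in C$ and $t\in(0,1]$, divide by $t$ and let $t\to0$. □

**Lemma 2.2** (Opial [13]). *Let $F\subset H$ be nonempty. Suppose that $\|w_n-p\|$ converges for each $p\in F$ and that all weak cluster points of $\{w_n\}$ lie in $F$. Then $\{w_n\}$ has a weak limit in $F$.*

*Proof.* The sequence is bounded. If $p,q$ are weak cluster points, then $\|w_n-p\|^2-\|w_n-q\|^2$ converges, and hence so does $\langle w_n,p-q\rangle$. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

## 3 Main results

We work under the four hypotheses of [9].

**Condition 1:** $C$ is closed and convex in the real Hilbert space $H$.

**Condition 2:** $A:H\to H$ is pseudomonotone and Lipschitz continuous on $H$, with constant $L>0$.

**Condition 3:** If $q_n\in C$ and $q_n\rightharpoonup q$, then $\|Aq\|\le\liminf_{n\to\infty}\|Aq_n\|$.

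**Condition 4:** $S\ne\emptyset$.

Both algorithms use parameters $\lambda_1>0$, $\mu\in(0,1)$, $\sigma\in(1,2)$ and $\gamma\in(0,2/\sigma)$. We put

$$\beta:=\frac1\gamma\Big(\frac2\sigma-\gamma\Big)=\frac{2}{\gamma\sigma}-1>0.$$

### 3.1 The weak convergence

**Algorithm 1** ([9]).

**Initialization:** Take $\gamma\in(1,2/\sigma)$, $\{\theta_n\}\subset[0,1)$ and $x_0,x_1\in H$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Set $u_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Set

$$\begin{aligned} y_n&=P_C(u_n-\lambda_nAu_n), & d_n&=u_n-y_n-\lambda_n(Au_n-Ay_n),\\ \eta_n&=(1-\mu)\frac{\|u_n-y_n\|^2}{\|d_n\|^2},\quad & \lambda_{n+1}&=\min\Big\{\frac{\mu\|u_n-y_n\|}{\|Au_n-Ay_n\|},\lambda_n\Big\}.\end{aligned} \tag{3.1}$$

**Step 3.** Set $x_{n+1}=u_n-e_n$, where $e_n:=\gamma\eta_nd_n$.

**Remark 3.1.** We take $\eta_n=0$ if $d_n=0$, and $\lambda_{n+1}=\lambda_n$ if $Au_n=Ay_n$. In [9] the algorithms stop when $u_n=y_n$ or $Ay_n=0$. In these cases $y_n\in S$, by (2.2) or (1.1) respectively. The convergence theorems concern infinite runs, and our proofs do not use the stopping test.

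The following lemma contains all that we need to know about Step 2. It allows any sequence $\{u_n\}$, so it serves for both algorithms.

**Lemma 3.2.** *Assume Conditions 1–4 and let $\gamma\in(0,2/\sigma)$. Given any sequence $\{u_n\}\subset H$, define $e_n=\gamma\eta_nd_n$ through (3.1). Then:*

(1) *There is $n_0$ such that*

$$2\langle e_n,u_n-p\rangle\ge(1+\beta)\|e_n\|^2,\quad\forall p\in S,\ n\ge n_0. \tag{3.2}$$

(2) *If $u_n\rightharpoonup q$ and $e_n\to0$ along a common subsequence, then $q\in S$.*

*Proof.* The stepsizes are nonincreasing and at least $\min\{\lambda_1,\mu/L\}$, so $\lambda_n/\lambda_{n+1}\to1$. By (3.1),

$$\|d_n-(u_n-y_n)\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|u_n-y_n\|.$$

Since $\mu<1<\sigma$, there is $n_0$ such that, for $n\ge n_0$,

$$\langle d_n,u_n-y_n\rangle\ge\frac{1-\mu}{\sigma}\|u_n-y_n\|^2,\qquad\|d_n\|\le2\|u_n-y_n\|. \tag{3.3}$$

In particular, for such $n$, $d_n=0$ only if $u_n=y_n$. Also $u_n-\lambda_nAu_n-y_n=d_n-\lambda_nAy_n$, so (2.2) reads

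$$\lambda_n\langle Ay_n,y_n-x\rangle\le\langle d_n,y_n-x\rangle,\quad\forall x\in C. \tag{3.4}$$

(1) For $x=p\in S$, the left side of (3.4) is nonnegative by pseudomonotonicity. Hence

$$\langle d_n,u_n-p\rangle\ge\langle d_n,u_n-y_n\rangle\ge\frac{\eta_n}{\sigma}\|d_n\|^2.$$

Multiplying by $2\gamma\eta_n$ gives (3.2).

(2) Let $n\ge n_0$ run through the subsequence. By (3.1) and (3.3), $\|e_n\|\ge\frac12\gamma(1-\mu)\|u_n-y_n\|$. Thus $u_n-y_n\to0$, $d_n\to0$ and $y_n\rightharpoonup q\in C$.

Suppose that $q\notin S$. Lemma 2.1 gives $x\in C$ with $\langle Ax,q-x\rangle>0$. For $t\in(0,1]$, put $\tilde x_n=x+tAy_n$. Since $A$ is Lipschitz continuous and $\{y_n\}$, $\{Ay_n\}$ are bounded,

$$\langle A\tilde x_n,y_n-\tilde x_n\rangle\ge\langle Ax,y_n-x\rangle-Kt,$$

with $K$ independent of $n$ and $t$. Fix $t$ with $Kt<\langle Ax,q-x\rangle$. For large $n$ the right side is positive, so pseudomonotonicity gives $\langle Ay_n,y_n-\tilde x_n\rangle\ge0$. Together with (3.4), this yields

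$$t\|Ay_n\|^2\le\langle Ay_n,y_n-x\rangle\le\lambda_n^{-1}\langle d_n,y_n-x\rangle\to0.$$

By Condition 3, $Aq=0$. Hence $q\in S$, a contradiction. □

The next theorem contains [9, Theorem 3.8], which assumes in addition that $\{\theta_n\}$ is nondecreasing.

**Theorem 3.3.** *Assume Conditions 1–4, and let $\{x_n\}$ be produced by Algorithm 1. Suppose that $\theta_n\le\theta$ for all large $n$, where*

$$\theta<\frac{\sqrt{1+8\beta}-2\beta-1}{2(1-\beta)}.$$

*Then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Here $0<\beta<1$, because $1<\gamma\sigma<2$. The stated bound is the positive root of $t(1+t)=\beta(1-t)^2$, and it is less than $1$. So, with $s:=\theta/(1-\theta)$, the hypothesis says that

$$s+2s^2=\frac{\theta(1+\theta)}{(1-\theta)^2}<\beta. \tag{3.5}$$

After discarding finitely many indices, we may assume that (3.2) and $\theta_n\le\theta$ hold for all $n$. Define

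$$v_n:=x_n-x_{n-1},\qquad s_n:=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots,\qquad w_n:=x_n+s_nv_n.$$

Then $0\le s_n\le s$, $s_n=(1+s_{n+1})\theta_n$ and $v_{n+1}=\theta_nv_n-e_n$. Therefore

$$w_n=u_n+s_{n+1}\theta_nv_n,\qquad w_{n+1}=x_n+(1+s_{n+1})v_{n+1}=w_n-(1+s_{n+1})e_n. \tag{3.6}$$

Fix $p\in S$, and write $a=\|e_n\|$, $b=\|v_n\|$ and $\rho=s_{n+1}$. By (3.6) and (3.2),

$$\begin{aligned}\|w_{n+1}-p\|^2-\|w_n-p\|^2&=(1+\rho)\big[(1+\rho)a^2-2\langle e_n,u_n-p\rangle-2\rho\theta_n\langle e_n,v_n\rangle\big]\\ &\le(1+\rho)(\rho-\beta)a^2+2(1+\rho)\rho\theta\,ab\\ &\le(1+s)(s-\beta)a^2+2s^2ab.\end{aligned} \tag{3.7}$$

The last step holds because both coefficients are nondecreasing in $\rho\ge0$ (as $\beta<1$), and $(1+s)\theta=s$. Next, $\|v_{n+1}\|\le a+\theta b$, and completing the square gives

$$\begin{aligned}2ab+\|v_{n+1}\|^2-\|v_n\|^2&\le a^2+2(1+\theta)ab-(1-\theta^2)b^2\\ &=2(1+s)a^2-(1-\theta^2)\big(b-(1+s)a\big)^2\le2(1+s)a^2.\end{aligned} \tag{3.8}$$

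Put $E_n:=\|w_n-p\|^2+s^2\|v_n\|^2$. Adding $s^2$ times (3.8) to (3.7), we obtain

$$E_{n+1}\le E_n-(1+s)(\beta-s-2s^2)\|e_n\|^2. \tag{3.9}$$

Since $E_n\ge0$, (3.5) and (3.9) show that $E_n$ converges and $e_n\to0$. Then $\|v_{n+1}\|\le\theta\|v_n\|+\|e_n\|$ with $\theta<1$ gives $v_n\to0$. Consequently $\|w_n-p\|$ converges for every $p\in S$, and both $w_n-u_n$ and $w_n-x_n$ tend to $0$. By Lemma 3.2(2), all weak cluster points of $\{w_n\}$ lie in $S$. By Lemma 2.2, $\{w_n\}$ converges weakly to a point of $S$, and so does $\{x_n\}$. □

### 3.2 The strong convergence

Let $f:H\to H$ be a contraction with constant $\kappa\in[0,1)$. Under Conditions 1–4, $S$ is nonempty, and it is closed and convex by Lemma 2.1. So $P_Sf$ is a contraction and has a unique fixed point.

**Algorithm 2** ([9]).

**Initialization:** Take $\gamma\in(0,2/\sigma)$, $\theta_n\ge0$, $\{\alpha_n\}\subset(0,1)$ and $x_0,x_1\in H$. For $n=1,2,\dots$, perform the following steps.

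**Steps 1 and 2.** As in Algorithm 1.

**Step 3.** Set $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)(u_n-e_n)$, where $e_n:=\gamma\eta_nd_n$.

The following result is [9, Theorem 3.9].

**Theorem 3.4.** *Assume Conditions 1–4, and let $\{x_n\}$ be produced by Algorithm 2 with*

$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0.$$

*Then $\{x_n\}$ converges strongly to the point $z$ with $z=P_Sf(z)$.*

*Proof.* Put $g=f(z)-z$, $r_n=\|x_n-z\|$ and $\tau_n=(1-\kappa)\alpha_n$. By hypothesis, $\|u_n-x_n\|=o(\alpha_n)$. We consider only $n\ge n_0$ so large that $\|u_n-x_n\|\le\alpha_n\le\frac12$. Step 3 and (3.2) give

$$\begin{gathered}x_{n+1}-z=\big[\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(u_n-e_n-z)\big]+\alpha_ng,\\ \|u_n-e_n-z\|^2\le\|u_n-z\|^2-\beta\|e_n\|^2.\end{gathered} \tag{3.10}$$

By the triangle inequality,

$$r_{n+1}\le(1-\tau_n)r_n+\alpha_n(1+\|g\|)\le\max\Big\{r_n,\frac{1+\|g\|}{1-\kappa}\Big\}.$$

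So $\{x_n\}$ and $\{u_n\}$ are bounded, and $\|u_n-z\|^2=r_n^2+o(\alpha_n)$. Now apply (2.1) to the first line of (3.10), and use the convexity of $\|\cdot\|^2$ on the bracket. With the second line, this gives

$$r_{n+1}^2\le(1-\tau_n)r_n^2+\alpha_n\big(b_n+o(1)\big),\qquad b_n:=2\langle g,x_{n+1}-z\rangle-\frac{\beta\|e_n\|^2}{2\alpha_n}. \tag{3.11}$$

We claim that $\limsup_{n\to\infty}b_n\le0$. Otherwise there are $c>0$ and a subsequence along which $b_n\ge c$ and $u_n\rightharpoonup q$ for some $q\in H$. The first term of $b_n$ is bounded, so $\|e_n\|^2=O(\alpha_n)\to0$ along this subsequence. Lemma 3.2(2) gives $q\in S$. Along the same subsequence,

$$x_{n+1}=u_n+\alpha_n(f(x_n)-u_n)-(1-\alpha_n)e_n\rightharpoonup q.$$

Hence $c\le2\langle g,q-z\rangle$. But $\langle g,q-z\rangle\le0$ by (2.2) for $P_S$. This contradiction proves the claim.

The last step is the usual one (cf. Xu [18]). Let $\varepsilon>0$. By (3.11) and the claim, for all large $n$,

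$$r_{n+1}^2-\varepsilon\le(1-\tau_n)(r_n^2-\varepsilon).$$

Since $\sum\tau_n=\infty$, we have $\prod_{n\ge N}(1-\tau_n)=0$ for every $N$. Iterating the inequality gives $\limsup_{n\to\infty}r_n^2\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to z$. □

## References

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

[2] Attouch, H.; Cabot, A. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **28** (2018), 849–874.

[3] Attouch, H.; Cabot, A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **184** (2020), 243–287.

[4] Cortild, D.; Peypouquet, J. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. *J. Optim. Theory Appl.* (2025), DOI: 10.1007/s10957-024-02600-5.

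[5] Cottle, R.W.; Yao, J.C. Pseudo-monotone complementarity problems in Hilbert space. *J. Optim. Theory Appl.* **75** (1992), 281–295.

[6] Dong, Q.L.; Cho, Y.J.; Zhong, L.L.; Rassias, T.M. Inertial projection and contraction algorithms for variational inequalities. *J. Global Optim.* **70** (2018), 687–704.

[7] Ghadimi, E.; Feyzmahdavian, H.R.; Johansson, M. Global convergence of the heavy-ball method for convex optimization. arXiv:1412.7457 (2014).

[8] He, B.S. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **35** (1997), 69–76.

[9] Jolaoso, L.O.; Sunthrayuth, P.; Cholamjiak, P.; Cho, Y.J. Inertial projection and contraction methods for solving variational inequalities with applications to image restoration problems. Version of February 4, 2023.

[10] Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **12** (1976), 747–756.

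[11] Maulén, J.J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791, version of August 2023.

[12] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[13] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[14] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[15] Sun, D.F. A class of iterative methods for solving nonlinear projection equations. *J. Optim. Theory Appl.* **91** (1996), 123–140.

[16] Thong, D.V.; Long, L.V.; Li, X.H.; Dong, Q.L.; Cho, Y.J.; Tuan, P.A. A new self-adaptive algorithm for solving pseudomonotone variational inequality problems in Hilbert spaces. *Optimization* **71** (2022), 3669–3693.

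[17] Vuong, P.T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **176** (2018), 399–409.

[18] Xu, H.K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.

[19] Yang, J.; Liu, H. A modified projected gradient method for monotone variational inequalities. *J. Optim. Theory Appl.* **179** (2018), 197–211.
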